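# Inference for the ROOT-SGD Algorithm at Large Step Sizes: Sharp Thresholds, Symmetric Stable Limits, and Exact Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

ROOT-SGD is an online algorithm that converges to the exact minimizer of a risk function with a constant step size. Its confidence intervals rely on a normal limit that has been proved only for step sizes below a bound the user cannot compute. We determine the behavior of ROOT-SGD near the minimizer at every constant step size except one boundary value, for smooth convex losses with generic Hessians. There are two thresholds. The usual normal limit holds exactly below the first, which is where the modified Lyapunov equation stops having a positive semi-definite solution. The algorithm can still converge up to a strictly larger second threshold, and it almost surely fails to converge above it. Between the two, the error has a slower rate and a stable limit law, even for bounded gradients and Hessians, and intervals of the usual width lose all their coverage. We show that convexity forces the stable law to be symmetric, however skewed the noise is. Using this symmetry, we construct a Hessian-free confidence interval from a few stored iterates. Its coverage is asymptotically exact at every step size below the second threshold, without knowledge of the regime, the rate, or the tail index.

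## 1 Introduction

Many estimation problems ask for the minimizer $\theta^*\in\mathbb R^p$ of a population risk $F(\theta)=\mathbb E f(\theta;x)$. In *online learning*, i.i.d. samples $x_1,x_2,\dots$ arrive one at a time, and each is used once to update an estimate $\widehat\theta_t$. Stochastic gradient descent (SGD) works in this way, but in general it reaches $\theta^*$ only if its step size decreases.

The ROOT-SGD algorithm (Li et al., 2022) reaches $\theta^*$ with a constant step size $\eta$, and its estimator is asymptotically normal. Luo, Huo and Mei (2022) derived two inference procedures from this limit. One uses a plug-in covariance estimator, and the other is Hessian-free and uses random scaling.

These guarantees require $\eta$ to lie below an unspecified multiple of unknown curvature and moment constants. A user cannot check this condition and can only see whether the iterates settle down. We therefore ask: *if ROOT-SGD converges, can its confidence intervals be trusted?*

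The answer is governed by the sample Hessians $H_t=\nabla^2f(\theta^*;x_t)$. Put $M_t=I-\eta H_t$ and $\Pi_n=M_n\cdots M_1$, and define

$$k_\eta(s)=\lim_{n\to\infty}\big(\mathbb E|\Pi_n|^s\big)^{1/n}=\inf_{n\ge1}\big(\mathbb E|\Pi_n|^s\big)^{1/n}.\tag{1}$$

We show that $k_\eta(s)=1$ has a unique positive solution $\eta=\eta_s$, which decreases strictly in $s$. When the gradients and Hessians have more than two moments, our results are as follows. The limit laws hold conditionally on convergence.

| Step size | Size of $\widehat\theta_t-\theta^*$ | Limit law |
|---|---|---|
| $\eta<\eta_2$ | $t^{-1/2}$ | normal, with the known covariance |
| $\eta=\eta_2$ | $(t/\log t)^{-1/2}$ | normal |
| $\eta=\eta_\alpha\in(\eta_2,\eta_1)$ | $t^{-(1-1/\alpha)}$ | symmetric $\alpha$-stable |
| $\eta>\eta_1$ | does not tend to zero, almost surely | none |

Convergence therefore does not justify the plug-in interval. However, every limit in the table is symmetric. This gives one Hessian-free interval with asymptotically exact coverage in all three convergent regimes. The single value $\eta=\eta_1$ is not covered by our results.

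### 1.1 Existing Limit Theorems and Inference Methods

**Finite variance.** Mou et al. (2020) derived the normal limit of averaged linear stochastic approximation with a constant step size. Li et al. (2022) obtained the same limit for ROOT-SGD with nonlinear losses and small steps. Défossez and Bach (2015) studied the largest step size at which averaged least-squares SGD is stable in mean square. Random scaling (Lee et al., 2021) and recent Hessian-free covariance estimators (Ni and Huo, 2026; Wei et al., 2026) are developed for normal limits.

**Heavy tails.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) observed that multiplicative noise gives constant-step SGD a heavy-tailed stationary law; see also Damek and Mentemeier (2024). The first of these papers also gives a stable limit for ergodic averages in Gaussian linear regression. Blanchet et al. (2026) develop inference for SGD when the gradient noise itself has infinite variance. In our setting the loss is nonlinear, the iterates converge, and the noise may be bounded.

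**Affine recursions.** Power tails for $Y_t=M_tY_{t-1}+\xi_t$ go back to Kesten (1973) and Goldie (1991). For invertible, strongly irreducible and proximal matrices, Guivarc'h and Le Page (2016) proved such tails and showed that they are symmetric when no proper convex cone is invariant. Gao et al. (2015) proved stable limits for the partial sums in that setting.

These last two papers are the closest to our Appendices D and E.2. We show that positive semi-definite Hessians force the symmetry, and we give a direct proof that needs neither invertibility nor proximality. We borrow the invariant norm of Protasov (2008), the Choquet–Deny argument of renewal theory (Feller, 1971, Chapter XI), and the dual recursion used by Gao et al. (2015). Conditioning on convergence follows Pelletier (1998).

### 1.2 Overview of the ROOT-SGD Algorithm

Given a starting point $\widehat\theta_0$ and a burn-in length $B\ge1$, ROOT-SGD computes

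$$v_t=\nabla f(\widehat\theta_{t-1};x_t)+\frac{t-1}{t}\big(v_{t-1}-\nabla f(\widehat\theta_{t-2};x_t)\big),\qquad \widehat\theta_t=\widehat\theta_{t-1}-\eta\,\mathbf 1\{t\ge B\}\,v_t.\tag{2}$$

Write $\xi=\nabla f(\theta^*;x)$, $H=\nabla^2f(\theta^*;x)$, $A=\mathbb EH$, $\Xi=H-A$ and $S=\mathbb E\xi\xi^T$. For small $\eta$, Li et al. (2022) prove that $\sqrt t(\widehat\theta_t-\theta^*)$ converges in distribution to $\mathcal N(0,\Sigma)$, with

$$\Sigma=A^{-1}\big(S+\mathbb E[\Xi\Lambda\Xi]\big)A^{-1}.\tag{3}$$

Here $\Lambda$ solves the *modified Lyapunov equation*

$$\Lambda A+A\Lambda-\eta\,\mathbb E[H\Lambda H]=\eta S.\tag{4}$$

The plug-in estimator of Luo, Huo and Mei (2022) replaces $A$, $S$ and $\mathbb E[H\otimes H]$ in these formulas by averages $\widehat A_t,\widehat S_t,\widehat P_t$ along the run. Their random-scaling quantity in a direction $w$ is

$$\frac{\sqrt t\,w^T(\widehat\theta_t-\theta^*)}{\sqrt{w^TV_tw}},\qquad V_t=\frac1{t^2}\sum_{i=1}^ti^2(\widehat\theta_i-\widehat\theta_t)(\widehat\theta_i-\widehat\theta_t)^T.\tag{5}$$

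The reason for the table above is that, near $\theta^*$, the vector $tv_t$ approximately follows $Y_t=M_tY_{t-1}+\xi_t$. If $k_\eta(\alpha)=1$, this recursion has bursts of size about $t^{1/\alpha}$ by time $t$. A burst moves the iterate by about $t^{1/\alpha-1}$. For $1<\alpha<2$, this is too small to leave the linear regime but large enough to dominate the error.

### 1.3 The Thresholds for Two Examples

Consider linear regression with the squared loss and independent standard normal errors. If the covariate $a$ is spherically symmetric, then $\mathbb E|M_1u|^s$ is the same for all unit vectors $u$. Hence $k_\eta(s)=\mathbb E|u-\eta\langle a,u\rangle a|^s$ for any such $u$.

**Normal Covariates.** For $a\sim\mathcal N(0,I_p)$, we have $k_\eta(2)=1-2\eta+(p+2)\eta^2$, so $\eta_2=2/(p+2)$. The explicit non-asymptotic guarantee of Li et al. (2022) covers $\eta\le1/(8(p+1))$. For $p=1$, these two numbers are $2/3$ and $1/16$. Moreover $\eta_1>1$ in that case, since $\mathbb E|1-a^2|=\sqrt{8/(\pi e)}<1$.

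**Student Covariates.** Let $a$ be multivariate Student with $d\in(2,4]$ degrees of freedom. Then $k_\eta(s)\to\infty$ as $s\uparrow d/2$, so every $\eta<\eta_1$ equals $\eta_\alpha$ for some $\alpha\in(1,d/2)$. Ordinary least squares is asymptotically normal here. ROOT-SGD has a non-normal stable limit however small its step size is.

**Notations and Paper Organization.** We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|X\|_\beta=(\mathbb E|X|^\beta)^{1/\beta}$. We write $M=I-\eta H$ and $k=k_\eta$. The constants $c,C>0$ may depend on the problem and on $\eta$. The convergence event is $\mathcal C=\{\widehat\theta_t\to\theta^*\}$. Section 2 gives the thresholds and the limit laws. Section 3 treats confidence intervals, and Section 4 discusses open questions. All proofs are in the appendices.

## 2 The Step-Size Thresholds and the Limit Laws

### 2.1 A Sharp Threshold for Convergence

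Our conditions concern only a neighborhood of $\theta^*$.

**Assumption 1 (Local convexity, smoothness and moments).** The loss $f(\cdot;x)$ is twice continuously differentiable, $\mathbb E\xi=0$, $H\succeq0$ almost surely, and $A\succ0$. For some $m>1$, we have $\mathbb E|\xi|^m+\mathbb E|H|^m<\infty$ and, for all $\theta$ near $\theta^*$,

$$\|\nabla^2f(\theta;x)-H\|_{m\wedge2}\le C|\theta-\theta^*|.$$

**Assumption 2 (Generic noise).**

- (a) No subspace other than $\{0\}$ and $\mathbb R^p$ is almost surely invariant under $H$.
- (b) The law of $|H|$ has no atom in $(0,\infty)$.
- (c) For $u\ne0$, neither $Hu$ nor $\langle u,\xi\rangle$ is almost surely constant.

**Remark 1.** The smoothness and moment conditions of Luo, Huo and Mei (2022) imply those of Assumption 1 with $m=4$. Appendix B checks both assumptions for linear and logistic regression.

**Proposition 1 (Thresholds).** *Let Assumptions 1 and 2 hold.*

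*(a) For each $s\in[1,m]$, there is $\eta_s\in(0,\infty)$ such that $k_\eta(s)-1$ has the sign of $\eta-\eta_s$. The map $s\mapsto\eta_s$ is continuous and strictly decreasing.*

*(b) If $m\ge2$, then (4) has a positive semi-definite solution if and only if $\eta<\eta_2$.*

The proof is in Appendix A. The next theorem shows that convergence is decided by $\eta_1$, although the variance becomes infinite already at $\eta_2$.

**Theorem 1 (Convergence threshold).** *Let Assumptions 1 and 2 hold.*

*(a) If $\eta<\eta_1$, there are $\beta>1$ and $C$, not depending on $\widehat\theta_0$ or $B$, such that*

$$\mathbb P(\mathcal C)\ge1-C\big(|\widehat\theta_0-\theta^*|^\beta+B^{1-\beta}\big).$$

*If in addition the losses are quadratic, then $\mathbb P(\mathcal C)=1$ for all $\widehat\theta_0$ and $B$.*

*(b) If $\eta>\eta_1$, then $\mathbb P(\mathcal C)=0$ for all $\widehat\theta_0$ and $B$.*

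The proof is in Appendix C.

### 2.2 Limit Laws in the Convergent Range

For a normalizing sequence $a_t$, define

$$X_t(r)=\frac{\lfloor rt\rfloor}{a_t}\big(\widehat\theta_{\lfloor rt\rfloor}-\theta^*\big),\qquad 0\le r\le1.$$

**Theorem 2 (Limit laws).** *Let Assumptions 1 and 2 hold, and let $\mathbb P(\mathcal C)>0$. In each case below, conditionally on $\mathcal C$, the process $X_t$ converges in distribution to a Lévy process $L$. The convergence holds in $L^2[0,1]$, jointly with the finite-dimensional distributions.*

- *(i) If $m\ge2$ and $\eta<\eta_2$, then $a_t=\sqrt t$, and $L$ is a centered Brownian motion with covariance (3).*
- *(ii) If $m>2$ and $\eta=\eta_2$, then $a_t=\sqrt{t\log t}$, and $L$ is a centered Brownian motion.*
- *(iii) If $\eta=\eta_\alpha$ with $1<\alpha<m\wedge2$, then $a_t=t^{1/\alpha}$, and $L$ is a symmetric $\alpha$-stable process.*

*In every case, $w^TL_1$ is non-degenerate for all $w\ne0$.*

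When $m>2$, the three cases exhaust $(0,\eta_1)$. The proof is in Appendices D and E.

**Remark 2 (The role of convexity).** Since $H\succeq0$, the matrix $I-\eta H$ can expand a vector only through an eigenvalue below $-1$. Bursts are thus built from overshoots, which reverse direction, and a long burst forgets its initial sign. Without convexity the tails can be one-sided. For example, take $p=1$, $M\ge0$ and $\xi=\eta(A-H)$. Then $Y_t+1=M_t(Y_{t-1}+1)+\eta A$, so the stationary $Y_t$ exceeds $-1$, while negative values of $H$ can give it a heavy right tail.

**Remark 3 (Averaged SGD).** For quadratic losses, the error of constant-step SGD follows the recursion of $-\eta Y_t$ exactly. Its running average therefore satisfies the expansion (17) of Appendix E with a bounded remainder. Theorem 2 and Theorem 3 below then hold for this average too, without conditioning.

## 3 Confidence Intervals and Their Asymptotic Coverage

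In this section Assumptions 1 and 2 hold, $\mathbb P(\mathcal C)>0$, and $w\neq0$ is fixed. All limits are conditional on $\mathcal C$.

### 3.1 The Plug-in and Random-Scaling Intervals

Theorem 2 describes both existing procedures beyond their proved range.

**Corollary 1.** *(a) Let $m>2$ and $\eta_2\le\eta<\eta_1$. Every interval centered at $w^T\widehat\theta_t$ with length $O_P(t^{-1/2})$ has coverage tending to zero. This includes the plug-in interval, except possibly at finitely many $\eta$.*

*(b) In each case of Theorem 2, the quantity (5) converges in distribution to*

$$w^TL_1\Big/\Big(\int_0^1\big(w^TL_r-r\,w^TL_1\big)^2\,dr\Big)^{1/2}.$$

Thus the Brownian critical values of random scaling are exact in cases (i) and (ii), although $\Sigma$ does not exist in case (ii). In case (iii), the limit is a functional of a stable process with unknown index.

When Hessians are available, a classical one-step correction of the center repairs the plug-in method on part of the stable range.

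**Proposition 2.** *Let $m\ge2$ and $\eta<\eta_{4/3}$. Let $\bar\theta_t$ and $\bar g_t$ be the averages of $\widehat\theta_{i-1}$ and $\nabla f(\widehat\theta_{i-1};x_i)$ over $B<i\le t$. Then*

$$\sqrt t\,\big(\bar\theta_t-\widehat A_t^{-1}\bar g_t-\theta^*\big)\xrightarrow{d}\mathcal N(0,A^{-1}SA^{-1}),$$

*and $\widehat A_t^{-1}\widehat S_t\widehat A_t^{-1}$ estimates this covariance consistently.*

### 3.2 A Hessian-free Interval for All Regimes

Fix integers $q\ge2$ and $1\le l<2^{q-1}$. Store the iterates at the times $t_j=\lfloor jt/q\rfloor$, $0\le j\le q$. For each nonempty $J\subset\{1,\dots,q\}$, compute

$$T_J=\frac{\sum_{j\in J}w^T\big(t_j\widehat\theta_{t_j}-t_{j-1}\widehat\theta_{t_{j-1}}\big)}{\sum_{j\in J}(t_j-t_{j-1})}.$$

Sort these numbers as $T_{(1)}\le\dots\le T_{(2^q-1)}$, and report

$$I_t=\big[T_{(l)},\,T_{(2^q-l)}\big].$$

This applies the subsample construction of Hartigan (1969) to the increments of $t\widehat\theta_t$. See Canay et al. (2017) for randomization under approximate symmetry in general. The method needs $O(qp)$ memory and no additional gradients.

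**Theorem 3 (Asymptotically exact interval).** *In each case of Theorem 2,*

$$\mathbb P\big(w^T\theta^*\in I_t\mid\mathcal C\big)\longrightarrow1-\frac{l}{2^{q-1}}.$$

*The length of $I_t$ is $O_P(a_t/t)$, the order of the estimation error.*

*In case (i), let $t\to\infty$ and then $q\to\infty$, with $l/2^{q-1}\to\tau\in(0,1)$. Then the length of $I_t$, divided by the oracle length $2z_{1-\tau/2}(w^T\Sigma w/t)^{1/2}$, tends to one in probability.*

For example, $q=8$ and $l=6$ give asymptotic coverage $95.3\%$. The proofs for this section are in Appendix F.

## 4 Discussion and Future Direction

We have shown that mean-square stability is the threshold for the usual normal limit of ROOT-SGD, and that first-moment stability is the threshold for convergence. Between them the variance is infinite, but symmetry still allows exact inference.

Several questions remain. We have not decided whether convergence is possible at $\eta=\eta_1$. For non-quadratic losses, Theorem 1(a) is local, and convergence from a distant starting point depends on the Hessians away from $\theta^*$. We do not know whether the Brownian critical values of random scaling are conservative in the stable range. Finally, our limits are for a fixed problem and step size, and we have not studied finite-sample coverage.

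## A Ancillary Lemmas and Proof for Proposition 1

In the proofs we translate so that $\theta^*=0$, and we write $\theta_t$ for $\widehat\theta_t$. A *word* is a finite, possibly empty, product of matrices $I-\eta H_0$ with $H_0$ in the support of $H$. We often use the fact that a continuous nonnegative function of $H$ with mean zero vanishes on that support.

**Lemma 1 (Invariant norm).** *For $s\in[1,m]$, there is a norm on $\mathbb R^p$ with $\mathbb E\|Mu\|^s=k(s)\|u\|^s$ for all $u$.*

*Proof.* For $\lambda>k(s)$, define a norm by $N_\lambda(u)^s=\sum_{n\ge0}\lambda^{-n}\mathbb E|\Pi_nu|^s$. It satisfies

$$\mathbb EN_\lambda(Mu)^s=\lambda\big(N_\lambda(u)^s-|u|^s\big).$$

By (1), $\mathbb E|\Pi_n|^s\ge k(s)^n$. Hence $c_\lambda=\max_{|u|=1}N_\lambda(u)\to\infty$ as $\lambda\downarrow k(s)$. (If $k(s)=0$, use the term $n=1$, which is not identically zero by Assumption 2(b).)

The seminorms $N_\lambda/c_\lambda$ are 1-Lipschitz. A subsequence converges to a nonzero seminorm that satisfies the stated identity. Its kernel is invariant under $H$, so it is $\{0\}$ by Assumption 2(a). ∎

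**Lemma 2 (Overshoot).** *Suppose that $k(s)\ge1$ for some $s\in[1,m]$. Then $\sigma=1-\eta|H_0|$ takes uncountably many values below $-1$ as $H_0$ ranges over the support of $H$. For each $H_0$ with $\sigma<-1$ and each $u\ne0$, there are words $W_n$ and a vector $x\neq0$ such that*

$$\sigma^{-n}W_nu\to x,\qquad H_0x=|H_0|x.$$

*Proof.* Suppose that $\eta|H|<2$ almost surely. Then $|Mu|\le|u|$, with equality only if $Hu=0$. Since $A\succ0$, this gives $\max_{|u|=1}\mathbb E|Mu|^s<1$, contradicting $k(s)\ge1$. The first claim now follows from Assumption 2(b).

Since $H_0\succeq0$, the spectrum of $M_0=I-\eta H_0$ lies in $[\sigma,1]$. So $\sigma^{-n}M_0^n$ tends to the projection $P_0$ onto the top eigenspace of $H_0$. The vectors $Wu$, with $W$ a word, span a nonzero invariant subspace, which must be $\mathbb R^p$. Choose $W$ with $x=P_0Wu\ne0$, and set $W_n=M_0^nW$. ∎

*Proof of Proposition 1.* (a) For $|u|=1$, the quotient $(\mathbb E|u-\eta Hu|^s-1)/\eta$ decreases to $-s\,u^TAu$ as $\eta\downarrow0$. The convergence is uniform in $u$ by Dini's theorem, so $k_\eta(s)<1$ for small $\eta$. Jensen's inequality gives $k_\eta(s)\ge|I-\eta A|^s$, which exceeds one for large $\eta$.

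Let $\|\cdot\|$ be the invariant norm for $(\eta,s)$, and let $M'=I-\eta'H$. Then $k_{\eta'}(s')$ lies between the minimum and the maximum of $\mathbb E\|M'u\|^{s'}$ over $\|u\|=1$. Hence $k$ is jointly continuous in $(\eta,s)$.

We claim that if $k_\eta(s)\le1$, $\eta'\le\eta$, $1\le s'\le s$ and $(\eta',s')\ne(\eta,s)$, then $k_{\eta'}(s')<1$. With $\lambda=\eta'/\eta$, the inequalities of Minkowski and Jensen give

$$\mathbb E\|M'u\|^{s'}\le\mathbb E\big((1-\lambda)\|u\|+\lambda\|Mu\|\big)^{s'}\le\|u\|^{s'}.\tag{6}$$

So $k_{\eta'}(s')\le1$. Suppose that equality holds. Scale the invariant norm $N$ for $(\eta',s')$ so that $N\le\|\cdot\|$ and the closed set $K=\{u:N(u)=\|u\|\}$ contains a nonzero vector. For $u\in K$,

$$\|u\|^{s'}=\mathbb EN(M'u)^{s'}\le\mathbb E\|M'u\|^{s'}.$$

Hence (6) consists of equalities on $K$, and $K$ is preserved by words at step size $\eta'$. It is also preserved by real scalars. By Lemma 2, $K$ contains a top eigenvector $x$ of some $H_0$ in the support with $\eta'|H_0|>2$.

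If $\lambda<1$, the first inequality in (6) is strict at $x$, because $(I-\eta H_0)x$ is a negative multiple of $x$. If $\lambda=1$ and $s'<s$, equality in the second forces $\|Mx\|=\|x\|$ almost surely, which fails near $H_0$. This proves the claim.

The claim and continuity give the thresholds and their strict monotonicity. By the intermediate value theorem, $s\mapsto\eta_s$ maps onto $[\eta_m,\eta_1]$, so it is continuous.

(b) With $\Gamma=\Lambda/\eta^2$, equation (4) reads $\Gamma=\mathbb E[M\Gamma M]+S$. If $k(2)<1$, its unique solution is $\sum_{n\ge0}\mathbb E[\Pi_nS\Pi_n^T]$. Conversely, a solution $\Gamma\succeq0$ dominates all partial sums of this series. Since $S\succ0$, we get $\sum_n\mathbb E|\Pi_n|^2<\infty$, and so $k(2)<1$ by (1). ∎

## B Check Assumptions for Common Examples

Let the covariate $a$ have a positive density. In linear and logistic regression, $H=h(a)aa^T$ with $h$ positive and real analytic.

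- A subspace $V$ is invariant under $aa^T$ only if $a\in V\cup V^\perp$. This is a null event for a proper nonzero $V$.
- The function $|H|=h(a)|a|^2$ is analytic and nonconstant, so its level sets are null.
- For $u\ne0$, the vector $Hu$ is a nonconstant continuous function of $a$. Also, $\xi$ has mean zero and is almost surely a nonzero multiple of $a$.

This verifies Assumption 2. The Hessian is constant in $\theta$ for linear regression and $|a|^3$-Lipschitz for logistic regression. Hence Assumption 1 holds with every $m$ for normal covariates. For the Student example, it holds with every $m\in(1,d/2)$.

## C Ancillary Lemmas and Proof for Theorem 1

### C.1 Lemmas

Extend the sample to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathcal F_t=\sigma(x_i:i\le t)$. Near zero, $\nabla F(\theta)=\mathbb E\nabla f(\theta;x)=A\theta+O(|\theta|^2)$. Fix a ball around zero on which Assumption 1 applies and $|\nabla F(\theta)|\ge c|\theta|$. Put

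$$y_t=tv_t,\qquad N_t=y_t-t\nabla F(\theta_{t-1}),\qquad\vartheta_t=|\theta_{t-1}|+|\theta_{t-2}|.$$

For $t>B$, the algorithm (2) gives

$$y_t-y_{t-1}=t\nabla f(\theta_{t-1};x_t)-(t-1)\nabla f(\theta_{t-2};x_t),\qquad(t-1)(\theta_{t-1}-\theta_{t-2})=-\eta y_{t-1}.\tag{7}$$

Let $\bar H_t$ be the average of $\nabla^2f(\cdot;x_t)$ over the segment from $\theta_{t-2}$ to $\theta_{t-1}$. Then

$$y_t=M_ty_{t-1}+\xi_t+e_t,\qquad e_t=\nabla f(\theta_{t-1};x_t)-\xi_t-\eta(\bar H_t-H_t)y_{t-1}.\tag{8}$$

Suppose that $\theta_{t-1}$ and $\theta_{t-2}$ lie in the ball. For $1\le\beta\le m\wedge2$, Assumption 1 gives

$$\mathbb E\big[|e_t|^\beta\mid\mathcal F_{t-1}\big]^{1/\beta}\le C\vartheta_t(1+|y_{t-1}|).\tag{9}$$

By (7), $N_t-N_{t-1}=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]$. Therefore

$$N_t-N_{t-1}=\nu_t:=\xi_t-\eta\Xi_ty_{t-1}+e_t-\mathbb E[e_t\mid\mathcal F_{t-1}].\tag{10}$$

Finally, whenever $\theta_{t-1}$ lies in the ball,

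$$|\theta_{t-1}|\le C(|y_t|+|N_t|)/t.\tag{11}$$

For real martingale differences and $1\le\beta\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i D_i|^\beta\le2\sum_i\mathbb E|D_i|^\beta$. We apply it to each coordinate.

**Lemma 3.** *Let $1<\beta\le2$, $0\le\kappa<1/\beta$, $\lambda>1/\beta-\kappa$, and $\|D_t\|_\beta\le Ct^{-\kappa}$. Then $D_t=o(t^\lambda)$ almost surely. If the $D_t$ are martingale differences, then also $\sum_{i\le t}D_i=o(t^\lambda)$ almost surely.*

*Proof.* The series $\sum_t\mathbb E|t^{-\lambda}D_t|^\beta$ converges, which gives the first claim. For the second, the martingale $\sum_tt^{-\lambda}D_t$ is bounded in $L^\beta$ and so converges. Apply Kronecker's lemma. ∎

Given $n_0\ge B$ and radii $\delta_j$, define the decreasing events

$$\mathcal G_t=\{|\theta_j|\le\delta_j\text{ for all }n_0-1\le j\le t\},\qquad n_0\le t\le\infty.$$

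By (7), $y_{n_0}$ is bounded on $\mathcal G_{n_0}$.

**Lemma 4 (Local stability).** *Let $1<\beta\le m\wedge2$ and $k(\beta)<1$. There are $\delta>0$, $\varrho<1$ and $C$ such that, whenever all $\delta_j\le\delta$,*

$$\big\|(|y_t|+|\nu_t|)\mathbf 1_{\mathcal G_{t-1}}\big\|_\beta\le C\big(1+\varrho^{\,t-n_0}\|y_{n_0}\mathbf 1_{\mathcal G_{n_0}}\|_\beta\big),\qquad t>n_0.\tag{12}$$

*Moreover, $|\theta_t|=o(t^{-\kappa})$ for every $\kappa<1-1/\beta$, almost surely on $\mathcal G_\infty$ and on $\mathcal C$.*

*Proof.* Measure vectors in the invariant norm for $s=\beta$. Let $b_t$ be the $L^\beta$ norm of $y_t\mathbf 1_{\mathcal G_{t-1}}$ for $t>n_0$, and let $b_{n_0}$ be that of $y_{n_0}\mathbf 1_{\mathcal G_{n_0}}$. By (8) and (9),

$$b_t\le\big(k(\beta)^{1/\beta}+C\delta\big)b_{t-1}+C.$$

For small $\delta$ the factor is below one. Together with (9) and (10), this proves (12). Lemma 3 and (11) then give the rate on $\mathcal G_\infty$. With $\delta_j\equiv\delta$, the event $\mathcal C$ is contained in the union of the events $\mathcal G_\infty$ over $n_0$. ∎

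### C.2 Proof for Theorem 1

**Part (a).** By Proposition 1, some $\beta\in(1,m\wedge2]$ has $k(\beta)<1$. Apply Lemma 4 with $n_0=B$ and $\delta_j\equiv\delta$. We may assume $|\theta_0|\le\delta$, by enlarging $C$. Since $y_B=\sum_{i=1}^B\nabla f(\theta_0;x_i)$,

$$\|y_B\|_\beta+\|N_B\|_\beta\le C\big(B|\theta_0|+B^{1/\beta}\big).$$

If the iterates first leave the $\delta$-ball at time $t\ge B$, then (11) gives

$$\delta<|\theta_{t-1}|+\eta|y_t|/t\le C(|y_t|+|N_t|)/t.$$

At this time, summation by parts gives

$$\frac{|N_t|}t\le\frac{|N_B|}B+2\sup_{j>B}\Big|\sum_{i=B+1}^j\frac{\nu_i}i\mathbf 1_{\mathcal G_{i-1}}\Big|.$$

The inequalities of Markov, Doob and von Bahr–Esseen, together with (12), yield

$$\mathbb P(\mathcal G_\infty^c)\le C\,\frac{\|y_B\|_\beta^\beta+\|N_B\|_\beta^\beta}{B^\beta}+C\sum_{t>B}t^{-\beta}\le C\big(|\theta_0|^\beta+B^{1-\beta}\big).$$

By Lemma 4, the iterates converge almost surely on $\mathcal G_\infty$.

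For quadratic losses, $e_t=H_t\theta_{t-1}$, and (10) and (11) hold everywhere. The numbers $c_t=1+\max_{j<t}\|\theta_j\|_\beta$ are finite by induction. The contraction used in Lemma 4 gives $\|y_t\|_\beta+\|\nu_t\|_\beta\le Cc_t$. Hence $\|\theta_{t-1}\|_\beta\le Ct^{1/\beta-1}c_t$, which is at most $c_t/2$ for large $t$. So $c_t$ is bounded. Lemma 3 and (11) give $\theta_t\to0$ almost surely.

**Part (b).** We show that convergence would give the recursion $Y_t=M_tY_{t-1}+\xi_t$ a stationary law with finite mean, and that no such law exists.

Use the invariant norm for $s=1$. Since $k(1)>1$, there are $K\ge1$ and $c>0$ such that

$$\mathbb E\min(\|Mu\|,K\|u\|)\ge(1+2c)\|u\|\quad\text{for all }u.$$

Suppose that $\mathbb P(\mathcal C)>0$. Take $\delta_j\equiv\delta$ small, and choose $n_0$ so that $\mathcal D=\mathcal C\cap\mathcal G_\infty$ has positive probability.

Let $n\ge n_0$ and $n<t\le2n$. On $\mathcal G_{t-1}$, (7) gives $\|y_{t-1}\|\le C_1n$. Put $\widetilde y_t=\min(\|y_t\|,KC_1n)$. For small $\delta$, (8) and (9) show that on $\mathcal G_{t-1}$,

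$$\mathbb E[\widetilde y_t-\widetilde y_{t-1}\mid\mathcal F_{t-1}]\ge c\|y_{t-1}\|-C.$$

The sum $\sum_{t=n+1}^{2n}(\widetilde y_t-\widetilde y_{t-1})\mathbf 1_{\mathcal G_{t-1}}$ telescopes and is at most $KC_1n$. Therefore $\sum_{t=n}^{2n-1}\mathbb E[\|y_t\|\mathbf 1_{\mathcal D}]\le Cn$. The laws

$$\mu_n=\frac1n\sum_{t=n}^{2n-1}\mathbb P(y_t\in\cdot\mid\mathcal D)$$

thus have bounded first moments. A subsequence converges weakly to a law $\mu$ with finite mean.

Let $\varphi$ be bounded and Lipschitz, and put $\varphi_1(y)=\mathbb E\varphi(My+\xi)$. The average of the martingale differences $\varphi(y_t)-\mathbb E[\varphi(y_t)\mid\mathcal F_{t-1}]$ over $n<t\le2n$ tends to zero in $L^2$. On $\mathcal D$, (9) gives

$$\big|\mathbb E[\varphi(y_t)\mid\mathcal F_{t-1}]-\varphi_1(y_{t-1})\big|\le C\min\{1,\vartheta_t(1+|y_{t-1}|)\}.$$

Given $\mathcal D$, the average of the right side has mean tending to zero, because $\vartheta_t\to0$ and the $\mu_n$ have bounded first moments. Hence $\mu(\varphi)=\mu(\varphi_1)$, and $\mu$ is stationary.

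Now run the linear recursion from two independent points $Y,Y'\sim\mu$, using the same samples. Both copies have law $\mu$ at time $n$, so

$$k(1)^n\,\mathbb E\|Y-Y'\|=\mathbb E\|\Pi_n(Y-Y')\|\le2\,\mathbb E\|Y\|.$$

Thus $\mu$ is a point mass at some $y$, and $\xi=\eta Hy$ almost surely. Taking expectations gives $y=0$ and then $\xi=0$. This contradicts Assumption 2(c). ∎

## D A Preliminary Result for Proving Theorem 2

Let $\zeta_t=\zeta(x_t)$ be centered, with $0<\mathbb E|\zeta|^m<\infty$. If $k(\beta)<1$ for some $\beta\in[1,m]$, then

$$Y_t=\zeta_t+\sum_{j\ge1}M_t\cdots M_{t-j+1}\zeta_{t-j}\tag{13}$$

converges in $L^\beta$. It is centered and stationary, and it solves $Y_t=M_tY_{t-1}+\zeta_t$.

In this appendix, $\eta=\eta_\alpha$ with $1<\alpha\le2$ and $\alpha<m$. We use the invariant norm for $s=\alpha$. Thus $\mathbb E\|Mu\|^\alpha=\|u\|^\alpha$, and $k(\beta)<1$ for $1\le\beta<\alpha$. Define

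$$\omega(\varepsilon)=\begin{cases}\varepsilon^\alpha,&\alpha<2,\\ \varepsilon^2\log(e+1/\varepsilon),&\alpha=2,\end{cases}\qquad\chi(\varepsilon)=\frac{\omega(\varepsilon)}\varepsilon,\qquad\Theta(\varepsilon)=\min(\varepsilon,\varepsilon^2).$$

We have $\omega(ab)\le2\omega(a)\omega(b)$, and the same holds for $\chi$. Also, $\chi(0+)=0$ and $\chi(b)\le C(1+b^{\alpha-1})$.

**Proposition 3 (Symmetric power tails).** *Let $\phi$ be the characteristic function of (13). Put $g=1-\phi$ and $g_\varepsilon(u)=g(\varepsilon u)/\omega(\varepsilon)$.*

*(a) For all $\varepsilon>0$ and all $u$,*

$$\mathbb E\,\Theta(\varepsilon|Y_0|)\le C\omega(\varepsilon),\qquad|g_\varepsilon(u)|\le C\omega(|u|),\qquad|\nabla g_\varepsilon(u)|\le C\chi(|u|).$$

*(b) As $\varepsilon\downarrow0$, $g_\varepsilon$ converges locally uniformly to a real function $G$. This function is positive off the origin. It satisfies $\mathbb EG(Mu)=G(u)$, and $G(su)=|s|^\alpha G(u)$ for all real $s$.*

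*Proof.* Write $\mathcal P\varphi(u)=\mathbb E\varphi(Mu)$.

**Step 1: the bounds.** Since $M$ is symmetric, $\phi(u)=\mathbb E[e^{i\langle u,\zeta\rangle}\phi(Mu)]$. Therefore

$$r(u):=g(u)-\mathcal Pg(u)=\mathbb E\big[1-e^{i\langle u,\zeta\rangle}\big]-\mathbb E\big[(1-e^{i\langle u,\zeta\rangle})g(Mu)\big].$$

Fix $\gamma\in(\alpha,m]$, with $\gamma<2$ if $\alpha<2$ and $\gamma<3$ if $\alpha=2$. Since $Y_0$ is centered and $\gamma-1<\alpha$, we have $|g(u)|\le C|u|^{\gamma-1}$. Hölder's inequality gives $\mathbb E[|\zeta||M|^{\gamma-1}]<\infty$. Hence $|r|\le2$ and

$$r(u)=\tfrac12\mathbb E\langle u,\zeta\rangle^2\,\mathbf 1\{\alpha=2\}+O(|u|^\gamma),\tag{14}$$

where the first term is absent if $\alpha<2$. Since $k(1)<1$, we have $\mathcal P^ng\to0$, so $g(u)=\sum_{n\ge0}\mathbb E\,r(\Pi_nu)$.

For $b>0$, let $T$ be the first $n$ with $\|\Pi_nu\|>b$. The strong Markov property, the bound $\sum_j\mathbb E|\Pi_j|<\infty$, and optional stopping for the nonnegative martingale $\|\Pi_nu\|^\alpha$ give

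$$\sum_{n\ge0}\mathbb P(\|\Pi_nu\|>b)\le C\,\mathbb E\Big[\frac{\|\Pi_Tu\|}b;T<\infty\Big]\le C\,\mathbb E\Big[\frac{\|\Pi_Tu\|^\alpha}{b^\alpha};T<\infty\Big]\le C\frac{\|u\|^\alpha}{b^\alpha}.$$

Put $\gamma'=\gamma\wedge2$. For $0<\|u\|\le1$ and any $v$, (14) implies

$$|r(v)|\le C\min(1,\|v\|^{\gamma'})\le C\|u\|^{\gamma'-1}\|v\|+C\int_{\|u\|}^1b^{\gamma'-1}\mathbf 1\{\|v\|>b\}\,db.$$

Setting $v=\Pi_nu$, taking expectations and summing over $n$ gives $|g(u)|\le C\omega(|u|)$. For $\|u\|>1$ this bound is trivial.

Averaging $\operatorname{Re}g(\varepsilon u)$ over a standard normal $u$ gives $\mathbb E\min(1,\varepsilon^2|Y_0|^2)\le C\omega(\varepsilon)$. Now

$$\Theta(b)\le\min(1,b^2)+\int_1^\infty\min(1,b^2/s^2)\,ds,\qquad\int_1^\infty\omega(1/s)\,ds<\infty.$$

So $\mathbb E\,\Theta(\varepsilon|Y_0|)\le C\omega(\varepsilon)$. Finally,

$$|\nabla g(u)|=\big|\mathbb E[Y_0(e^{i\langle u,Y_0\rangle}-1)]\big|\le2\,\mathbb E\,\Theta(|u||Y_0|)/|u|\le C\chi(|u|).$$

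This proves (a).

**Step 2: subsequential limits.** Let $\mathcal H$ be the space of real functions $G$ with $G(0)=0$, $\mathcal PG=G$ and, for some $C$,

$$|G(u)-G(v)|\le C(|u|+|v|)^{\alpha-1}|u-v|.\tag{15}$$

By (a), the family $g_\varepsilon$ is relatively compact for locally uniform convergence. We have $\omega(\varepsilon b)/\omega(\varepsilon)\to b^\alpha$, and (14) gives $g_\varepsilon-\mathcal Pg_\varepsilon\to0$. By dominated convergence, the real and imaginary parts of every limit belong to $\mathcal H$.

We use the following *maximum principle*. Let $G\in\mathcal H$ and $c\in\mathbb R$. If $G\le c\|\cdot\|^\alpha$ with equality at $u$, then equality holds at $Wu$ for every word $W$. Indeed, $c\|\cdot\|^\alpha-G$ is continuous, nonnegative and fixed by $\mathcal P$.

**Step 3: symmetry and homogeneity.** Let $G\in\mathcal H$, and let $h=G/\|\cdot\|^\alpha$, a bounded function on $\mathbb R^p\setminus\{0\}$. Take $\sigma<-1$ as in Lemma 2, and put

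$$\Delta(u)=h(\sigma u)-h(u),\qquad c^*=\sup\Delta.$$

Choose $u_j$ with $\Delta(u_j)\to c^*$. The functions $G(\|u_j\|\,\cdot)/\|u_j\|^\alpha$ satisfy (15) with a common constant. Along a subsequence, they converge to some $\widetilde G\in\mathcal H$, and $u_j/\|u_j\|\to u_0$. The corresponding functions $\widetilde h$ and $\widetilde\Delta$ satisfy $\widetilde\Delta\le c^*=\widetilde\Delta(u_0)$.

The function $\widetilde\Delta\|\cdot\|^\alpha=|\sigma|^{-\alpha}\widetilde G(\sigma\,\cdot)-\widetilde G$ belongs to $\mathcal H$. Take words $W_n$ with $\sigma^{-n}W_nu_0\to x\ne0$. The maximum principle gives $\widetilde\Delta(W_nu_0)=c^*$ for large $n$. By (15), it follows that $\widetilde\Delta(\sigma^nx)\to c^*$. But the sums

$$\sum_{n=0}^{j-1}\widetilde\Delta(\sigma^nx)=\widetilde h(\sigma^jx)-\widetilde h(x)$$

are bounded, so $c^*=0$. Applying the same argument to $-G$ gives $h(\sigma u)=h(u)$.

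The numbers $s\ne0$ with $h(s\,\cdot)=h$ form a closed multiplicative subgroup of $\mathbb R\setminus\{0\}$. By Lemma 2, it is uncountable and contains a negative number, so it is the whole group. Thus $G(su)=|s|^\alpha G(u)$ for all real $s$.

Since $g(-u)=\overline{g(u)}$ and $\operatorname{Re}g\ge0$, every limit of $g_\varepsilon$ is therefore real and nonnegative.

**Step 4: uniqueness of the limit.** Call a nonempty compact set $K\subset\{\|x\|=1\}$ *invariant* if the cone $[0,\infty)K$ is preserved by words. On such a set,

$$\varphi\mapsto\mathbb E\big[\|Mx\|^\alpha\varphi(Mx/\|Mx\|)\big]$$

is a Feller Markov operator. (Here and below, terms with $Mx=0$ are zero.) It has a stationary probability $\pi$. The support of $\pi$ is again invariant, so it spans $\mathbb R^p$. Define

$$\mu(\varphi)=\int\pi(dx)\int_0^\infty\varphi(\rho x)\frac{d\rho}{\rho^{1+\alpha}},\qquad\Phi(\varphi)=\int\pi(dx)\,\mathbb E\int_{1/\|Mx\|}^1\varphi(\rho Mx)\frac{d\rho}{\rho^{1+\alpha}},$$

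where the last integral is oriented.

A change of variables and the stationarity of $\pi$ give $\mu(\mathcal P\varphi)=\mu(\varphi)$ for $\mu$-integrable $\varphi$ with $\varphi(0)=0$. For bounded $\varphi$ with $\varphi(0)=0$, apply this identity to $\varphi\mathbf 1\{\|\cdot\|>\varepsilon\}$. We obtain

$$\mu\big((\varphi-\mathcal P\varphi)\mathbf 1\{\|\cdot\|>\varepsilon\}\big)=\varepsilon^{-\alpha}\,\Phi\big(\varphi(\varepsilon\,\cdot)\big).\tag{16}$$

If $|\varphi|\le C\omega(|\cdot|)$, the inner integral in $\Phi(\varphi)$ is at most $C\|Mx\|^\alpha(1+|\log\|Mx\||)^2$ in absolute value. This is integrable because $m>\alpha$. So we may take $\varphi=g$ in (16) and pass to any subsequential limit $G$. By (14),

$$\Phi(G)=\begin{cases}\mu(r),&\alpha<2,\\ \frac12\int\mathbb E\langle x,\zeta\rangle^2\,\pi(dx),&\alpha=2.\end{cases}$$

This value does not depend on the subsequence.

Next, since $\mathbb E\|Mx\|^\alpha=1$, Jensen's inequality gives

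$$\Phi(\|\cdot\|^\alpha)=\int\mathbb E\big[\|Mx\|^\alpha\log\|Mx\|\big]\,\pi(dx)\ge0.$$

Equality would force $\|Mx\|=1$ almost surely for every $x$ in the support of $\pi$. Then $\|\Pi_nx\|=1$ for all $n$, contradicting $k(1)<1$. So $\Phi(\|\cdot\|^\alpha)>0$.

Let $G_1$ and $G_2$ be two limits. Let $K$ be the subset of the unit sphere on which $G_1-G_2$ attains its maximum $c^*$. It is invariant by homogeneity and the maximum principle. For the corresponding $\pi$,

$$0=\Phi(G_1-G_2)=c^*\,\Phi(\|\cdot\|^\alpha).$$

So $c^*=0$. Exchanging $G_1$ and $G_2$ shows that the limit $G$ is unique.

**Step 5: positivity.** Suppose that $G$ has a zero on the unit sphere. Its zero set there is invariant, and we take the corresponding $\pi$. If $\alpha=2$, then $\Phi(G)=0$ gives $\langle x,\zeta\rangle=0$ almost surely for all $x$ in a spanning set. This contradicts $\mathbb E|\zeta|^m>0$.

If $\alpha<2$, put $\bar g=1-|\phi|$. Then $0\le\bar g\le|g|$, and $\bar g\ge\mathcal P\bar g$ because $|\phi(u)|\le\mathbb E|\phi(Mu)|$. With $\varphi=\bar g$, the right side of (16) tends to zero by dominated convergence. Hence $\bar g=\mathcal P\bar g$ on the cone over the support of $\pi$.

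This cone is preserved by words, so $\bar g=\mathcal P^n\bar g\to0$ on it. Thus $\langle x,Y_0\rangle$ is almost surely constant for all $x$ in a spanning set. It follows that $Y_0=0$ and $\zeta=0$, again a contradiction. ∎

## E Proof for Theorem 2

Let $Y_t$ be given by (13) with $\zeta=\xi$, and put $U_t=Y_1+\dots+Y_t$. The variables

$$D_t=Y_t-(I-\eta A)Y_{t-1}=\xi_t-\eta\Xi_tY_{t-1}$$

are stationary ergodic martingale differences, and

$$\sum_{i=1}^tD_i=\eta AU_{t-1}+Y_t-(I-\eta A)Y_0.$$

In case (i), set $\alpha=2$.

### E.1 Reduction to the Linear Recursion

We show that, for some $\lambda\in(0,1/\alpha)$, almost surely on $\mathcal C$,

$$t\theta_t=-\eta U_t+o(t^\lambda).\tag{17}$$

By Lemma 4, there is $\kappa\in(0,1/2)$ with $|\theta_t|=o(t^{-\kappa})$ on $\mathcal C$. Choose $\beta\in(1,\alpha)$ close enough to $\alpha$ that $1/\beta-\kappa<1/\alpha$, and take $\lambda$ strictly between these two numbers. Note that $k(\beta)<1$.

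Use the events $\mathcal G_t$ with $\delta_j=j^{-\kappa}$ and $n_0$ large. Up to a null set, $\mathcal C$ is the union of the events $\mathcal G_\infty$ over $n_0$.

By (9) and (12), $\|e_t\mathbf 1_{\mathcal G_{t-1}}\|_\beta\le Ct^{-\kappa}$, where $C$ may depend on $n_0$. The difference $d_t=y_t-Y_t$ satisfies $d_t=M_td_{t-1}+e_t$. Contraction in the invariant norm for $s=\beta$ gives $\|d_t\mathbf 1_{\mathcal G_{t-1}}\|_\beta\le Ct^{-\kappa}$. The same bound then holds for the martingale differences

$$(\nu_t-D_t)\mathbf 1_{\mathcal G_{t-1}}=\big(-\eta\Xi_td_{t-1}+e_t-\mathbb E[e_t\mid\mathcal F_{t-1}]\big)\mathbf 1_{\mathcal G_{t-1}}.$$

By Lemma 3, almost surely on $\mathcal G_\infty$,

$$t\nabla F(\theta_{t-1})=y_t-N_t=Y_t-\sum_{i=1}^tD_i+o(t^\lambda)=-\eta AU_{t-1}+o(t^\lambda).$$

Since $\lambda+\kappa>1/\beta$, Lemma 4 gives $t|\theta_{t-1}|=o(t^{\lambda+\kappa})$. Hence $t|\theta_{t-1}|^2=o(t^\lambda)$. We may therefore replace $\nabla F(\theta_{t-1})$ by $A\theta_{t-1}$, which proves (17).

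### E.2 Limits of the Partial Sums

**Case (i).** The covariance of $Y_0$ is $\Lambda/\eta^2$, by the proof of Proposition 1(b). Hence $\operatorname{Cov}(D_1)=S+\mathbb E[\Xi\Lambda\Xi]$. Stationary ergodic square-integrable martingale differences satisfy the central limit theorem with this covariance (Billingsley, 1999, Theorem 18.3). So $\eta U_t/\sqrt t\xrightarrow{d}\mathcal N(0,\Sigma)$, and $\Sigma\succ0$ because $S\succ0$.

**Cases (ii) and (iii).** Let $\varepsilon=\varepsilon_t$ be $1/a_t$ in case (iii) and $\sqrt2/a_t$ in case (ii). Then $t\,\omega(\varepsilon)\to1$.

Fix $u\ne0$ and put $z^*=(\eta A)^{-1}u$. Let $Y'_t$ be the process (13) with $\zeta=-\eta\Xi z^*$, which is not identically zero by Assumption 2(c). Then $z^*+Y'_t$ is a stationary solution of

$$z_t=u+M_tz_{t-1}.\tag{18}$$

Let $z$ have the law of $z^*+Y_0'$ and be independent of everything else. Then $z-u$ has the law of $Mz$. Proposition 3(a) gives $\mathbb E\,\Theta(b|z|)\le C\omega(b)$ for all $b>0$.

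Let $G$ be the limit in Proposition 3 for $\zeta=\xi$, and define

$$\psi(u)=\mathbb E[G(z)-G(z-u)].$$

By (15), $\psi(u)$ is finite and $|\psi(u)|\le C|u|^\alpha$. Since $z$ depends linearly on $u$, the function $\psi$ is real and satisfies $\psi(su)=|s|^\alpha\psi(u)$.

*Step 1: convergence of characteristic functions.* Put $Z_j=e^{i\varepsilon\langle u,U_j\rangle}$ and

$$\varphi(y)=\mathbb Ee^{i\varepsilon\langle z-u,y\rangle},\qquad R(y)=\mathbb E\big[e^{i\varepsilon\langle z,My\rangle}(e^{i\varepsilon\langle z,\xi\rangle}-1)\big].$$

Because $M$ is symmetric and $Mz$ has the law of $z-u$,

$$\mathbb E[Z_j\varphi(Y_j)\mid\mathcal F_{j-1}]=Z_{j-1}\big(\varphi(Y_{j-1})+R(Y_{j-1})\big).$$

Also, $\mathbb E|\varphi(Y_0)-1|\le C\varepsilon$. Therefore

$$\mathbb EZ_j=1+\sum_{n=0}^{j-1}\mathbb E[Z_nR(Y_n)]+O(\varepsilon).\tag{19}$$

Since $\mathbb E\xi=0$, we have $|R(0)|\le2\,\mathbb E\,\Theta(\varepsilon|z||\xi|)\le C\omega(\varepsilon)$. Integrating over $z$ first also gives

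$$|R(y)-R(y')|\le\mathbb E\big[\min(2,\varepsilon|z||M||y-y'|)\,\varepsilon|z||\xi|\big]\le C\omega(\varepsilon)\,\chi(|y-y'|).\tag{20}$$

Here we used $\mathbb E[|\xi|\chi(|M|)]<\infty$, which follows from Hölder's inequality. In particular, $|R(y)|\le C\omega(\varepsilon)(1+|y|)$. By stationarity, Proposition 3 and dominated convergence,

$$\frac{\mathbb ER(Y_0)}{\omega(\varepsilon)}=-\mathbb E[g_\varepsilon(z)-g_\varepsilon(z-u)]\longrightarrow-\psi(u).$$

We now separate the two factors in (19). Fix an integer $\ell$ and let $n\ge\ell$. Replacing $Z_n$ by $Z_{n-\ell}$ changes $\mathbb E[Z_nR(Y_n)]$ by at most

$$C\omega(\varepsilon)\,\mathbb E\big[\min(2,\varepsilon|u||U_\ell|)(1+|Y_\ell|)\big]=o(\omega(\varepsilon)).$$

It changes $\mathbb EZ_n$ by $o(1)$. Both bounds are uniform in $n$.

Let $\widetilde Y$ be an independent copy of $Y_0$. Coupling two copies of the recursion and using (20) gives

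$$\mathbb E\big|\mathbb E[R(Y_n)\mid\mathcal F_{n-\ell}]-\mathbb ER(Y_0)\big|\le C\omega(\varepsilon)\,\mathbb E\chi\big(|\Pi_\ell(Y_0-\widetilde Y)|\big).$$

The last expectation tends to zero as $\ell\to\infty$, since $k(1)<1$. Letting $t\to\infty$ and then $\ell\to\infty$ in (19), we get, uniformly in $j\le t$,

$$\mathbb EZ_j=1-\frac{\psi(u)}t\sum_{n=0}^{j-1}\mathbb EZ_n+o(1).$$

The discrete Gronwall inequality gives $\mathbb EZ_j=e^{-\psi(u)j/t}+o(1)$. By Lévy's continuity theorem, $\varepsilon_tU_{\lfloor rt\rfloor}$ converges to the law with characteristic function $e^{-r\psi}$. This law is symmetric $\alpha$-stable, and it is centered normal when $\alpha=2$.

*Step 2: non-degeneracy.* Run (18) from $z_0=0$. Then $\mathbb E|z_n-z^*-Y_n'|\le C\varrho^n$ for some $\varrho\in(0,1)$. Since $\mathcal PG=G$,

$$\mathbb EG(z_n)-\mathbb EG(z_{n-1})=\mathbb E[G(z_n)-G(z_n-u)]\longrightarrow\psi(u).$$

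So $\mathbb EG(z_n)/n\to\psi(u)$. As $G\ge c|\cdot|^\alpha$, it suffices to show that $\mathbb E|z_n-z^*|^\alpha\ge cn-C$.

Let $\zeta_n'$ be the first coordinate of $z_n-z^*$. Proposition 3(b), applied to $Y'$, gives $\rho_0>0$ such that

$$\mathbb E[1-\cos(\rho\zeta_n')]\ge c\,\omega(\rho)-C\rho\varrho^n,\qquad0<\rho\le\rho_0.$$

If $\alpha=2$, take $\rho=\varrho^n$ and use $1-\cos b\le b^2/2$. If $\alpha<2$, use the identity

$$|b|^\alpha=c_\alpha\int_0^\infty(1-\cos\rho b)\,\rho^{-1-\alpha}\,d\rho$$

and keep only the range $\varrho^{n/(\alpha-1)}\le\rho\le\rho_0$. In both cases $\mathbb E|\zeta_n'|^\alpha\ge cn-C$. Hence $\psi(u)>0$.

### E.3 Functional Convergence and Conditioning

Restart the recursion from zero at a time $n$. This changes all later partial sums by at most

$$\sum_{j\ge1}|M_{n+j}\cdots M_{n+1}|\,|Y_n|,$$

which has bounded mean. Thus increments of $U$ over disjoint intervals differ by $O_P(1)$ from independent variables. Together with Appendix E.2, this gives convergence of the finite-dimensional distributions to those of a Lévy process.

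For convergence in $L^2[0,1]$, set $\omega(\varepsilon)=\varepsilon^2$ and $\varepsilon_t=t^{-1/2}$ in case (i). In all cases,

$$\mathbb E\,\Theta(\varepsilon|Y_1|)+\mathbb E\,\Theta(\varepsilon|D_1|)\le C\omega(\varepsilon).$$

Split each $D_j$ at size $1/\varepsilon$ and center both parts conditionally. Bound the small parts by Doob's $L^2$ inequality and the large parts by their absolute sum. Similarly, bound $\max_j|Y_j|$ by the root of the sum of squares of the small terms plus the sum of the large terms. This gives

$$\mathbb E\max_{j\le n}\varepsilon|U_j|\le C\big(\sqrt{n\omega(\varepsilon)}+n\omega(\varepsilon)\big).$$

Let $X(r)=\varepsilon_tU_{\lfloor rt\rfloor}$ and $X^{(q)}(r)=X(\lfloor qr\rfloor/q)$. Then

$$\int_0^1|X-X^{(q)}|^2\,dr\le2\sup_r|X(r)|\int_0^1|X-X^{(q)}|\,dr.$$

The supremum has bounded mean. By stationarity, the last integral has mean $O(q^{-1/2})$ for $t\ge q$. The same step approximations of a Lévy process converge to it in $L^2[0,1]$. The approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) gives the joint convergence.

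Finally, the restarting argument at a fixed time $n$ shows that the limit is unchanged by conditioning on an event of positive probability in $\mathcal F_n$. The event $\mathcal C$ is approximated in probability by such events. So the limit also holds given $\mathcal C$, and (17) transfers it to $X_t$. ∎

## F Proofs for Section 3

*Proof of Corollary 1.* (a) By Theorem 2, $t\,w^T\theta_t/a_t$ has an atomless limit, and $a_t/\sqrt t\to\infty$. Hence $\sqrt t\,|w^T\theta_t|\to\infty$ in probability, which proves the first claim.

Take the events $\mathcal G_t$ of Appendix E.1. On $\mathcal G_{i-1}$, the $i$th summands of $\widehat A_t,\widehat S_t,\widehat P_t$ differ from their values at $\theta^*$ by $O(i^{-\kappa})$ in $L^1$. So these three averages are consistent. The matrix $A\otimes I+I\otimes A-\eta\,\mathbb E[H\otimes H]$ is singular for at most $p^2$ values of $\eta$. At all other values, the plug-in estimator is bounded in probability.

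(b) The quantity (5) equals

$$w^TX_t(1)\Big/\Big(\int_0^1\Big(w^TX_t(r)-\frac{\lfloor rt\rfloor}t\,w^TX_t(1)\Big)^2dr\Big)^{1/2}.$$

The path of $w^TL$ is almost surely not linear, so the continuous mapping theorem applies. ∎

*Proof of Proposition 2.* Some $\beta\in(4/3,2]$ has $k(\beta)<1$. By Lemma 4, we may use the events $\mathcal G_t$ with $\delta_j=j^{-\kappa}$ for some $\kappa\in(1/4,1/2)$. On $\mathcal G_{i-1}$,

$$\nabla f(\theta_{i-1};x_i)=\xi_i+A\theta_{i-1}+\Xi_i\theta_{i-1}+e_i',\qquad\mathbb E\big[|e_i'|\mathbf 1_{\mathcal G_{i-1}}\big]\le Ci^{-2\kappa}.$$

The martingale differences $\Xi_i\theta_{i-1}\mathbf 1_{\mathcal G_{i-1}}$ have average $O_P(t^{-1/2-\kappa})$. So on $\mathcal G_\infty$ we have $\bar g_t=\bar\xi_t+A\bar\theta_t+o_P(t^{-1/2})$, where $\bar\xi_t$ is the average of the $\xi_i$. Both $\bar\theta_t$ and $\widehat A_t-A$ are $O_P(t^{-\kappa})$ there. Hence

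$$\bar\theta_t-\widehat A_t^{-1}\bar g_t=-A^{-1}\bar\xi_t+o_P(t^{-1/2}).$$

The central limit theorem for $\bar\xi_t$ holds given $\mathcal C$, by the argument at the end of Appendix E.3. Consistency of $\widehat A_t$ and $\widehat S_t$ was shown in the previous proof. ∎

*Proof of Theorem 3.* The sign of $T_J$ is the sign of

$$\sum_{j\in J}w^T\big(X_t(j/q)-X_t((j-1)/q)\big).$$

By Theorem 2, these $q$ increments converge to independent symmetric variables $\Delta_1,\dots,\Delta_q$ with densities. So the number of $T_J$ below zero converges in distribution to

$$Q=\#\Big\{J\ne\emptyset:\sum_{j\in J}\Delta_j<0\Big\}.$$

Reversing the signs on $J$ increases $\sum_j\Delta_j$ exactly when $\sum_{j\in J}\Delta_j<0$. Thus $Q$ counts the sign patterns whose total exceeds the observed total. Given $|\Delta_1|,\dots,|\Delta_q|$, the $2^q$ totals are almost surely distinct and equally likely. Hence $Q$ is uniform on $\{0,\dots,2^q-1\}$.

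Apart from ties, whose probability tends to zero, $I_t$ contains zero exactly when the count lies between $l$ and $2^q-l-1$. The limiting probability is $1-2l/2^q$. Every $T_J$ is $O_P(a_t/t)$, which gives the bound on the length.

In case (i), the variables $\sqrt t\,(T_J-w^T\theta_t)/(w^T\Sigma w)^{1/2}$ converge jointly to

$$\frac{\sqrt q}{|J|}\sum_{j\in J}(G_j-\bar G)=\frac q{2|J|}\cdot\frac1{\sqrt q}\sum_{j=1}^q\big(2\cdot\mathbf 1\{j\in J\}-1\big)(G_j-\bar G),$$

where the $G_j$ are independent standard normal variables with average $\bar G$. Let $J$ be uniformly random and let $q\to\infty$. Then $q/(2|J|)\to1$ in probability. Given the $G_j$, the second factor tends in law to $\mathcal N(0,1)$ almost surely, by Lindeberg's theorem. The quantiles that define $I_t$ therefore converge to $\pm z_{1-\tau/2}$. ∎
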